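# A short convergence analysis of joint Kullback–Leibler regularization for positive linear inverse problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Resmerita and Anderssen studied the regularization method in which the Kullback–Leibler functional serves both as residual and as penalty. For a positive compact operator between $L^1$ spaces, and under two-sided bounds on the prior, its image and the data, they obtained existence, uniqueness, regularity and stability of the regularized solutions. They also proved norm convergence to the maximum entropy solution for suitable *a priori* parameter choices, and a rate under a source condition. Here, all of these results are derived from two algebraic identities and the completeness of $L^1$. The argument is self-contained and needs neither the weak topology, nor the Kadec–Klee property of the entropy, nor compactness of the operator. It also gives explicit constants in the stability and error estimates.

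KEY WORDS: ill-posed problems; entropy regularization; Kullback–Leibler functional; parallelogram identity; source condition

## 1. INTRODUCTION

Let $A:L^1(\Omega)\to L^1(\Sigma)$ be a bounded linear operator that preserves non-negativity. We wish to recover a non-negative solution of

$$Ax=y \tag{1}$$

from perturbed data $y^\delta$. When the unknown and the data are intensities, as in emission tomography, it is natural to measure discrepancies by the Kullback–Leibler functional (*KL-functional*)

$$d(u,v)=\int\Big[u\ln\frac uv-u+v\Big] \tag{2}$$

Given a prior estimate $x^*$ and a parameter $\alpha>0$, this leads to the problem

$$\min_{x\geqslant0}\ d(y^\delta,Ax)+\alpha\, d(x,x^*) \tag{3}$$

The main result of Resmerita and Anderssen [1] is that (3) is a regularization method. Suppose that each of $x^*$, $Ax^*$ and $y^\delta$ lies between two positive constants. Suppose also that $d(\cdot,x^*)$ attains a finite minimum over the non-negative solutions of (1), at the *maximum entropy solution* $\bar x$. The result, stated in [1] for compact $A$, consists of five assertions:

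(a) Problem (3) has exactly one solution $x_\alpha^\delta$.

(b) The functions $x_\alpha^\delta/x^*$, $x_\alpha^\delta$ and $Ax_\alpha^\delta$ lie between positive constants.

(c) If $d(y_n,y^\delta)\to0$, the solutions for the data $y_n$ converge in $L^1$ to $x_\alpha^\delta$.

(d) If $d(y^\delta,y)\leqslant\delta^2$, then $x_\alpha^\delta\to\bar x$ in $L^1$ as $\alpha\to0$ and $\delta^2/\alpha\to0$.

(e) If, in addition, $\ln(\bar x/x^*)=A^*w$ with $w\in L^\infty(\Sigma)$, and $\alpha\sim\delta$, then $\|x_\alpha^\delta-\bar x\|_1=O(\sqrt\delta)$.

Our purpose is to give a simpler proof of (a)–(e), valid whether or not $A$ is compact. It rests on two observations. First, by the parallelogram identity for $d$, approximate minimizers of $d(\cdot,x^*)$ over shrinking convex sets form a Cauchy sequence. Two choices of the sets give (a) and (d). Second, multiplying $Ax$ by a positive function and making a matching change of prior alters the functional in (3) only by a constant. Two choices of the multiplier give (b), (c) and (e).

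Section 2 relates the argument to earlier work. Section 3 fixes the hypotheses and proves the two observations. Assertions (a) and (b) are obtained in Section 4, (c) and (d) in Section 5, and (e) in Section 6. The variant with a symmetrized penalty, mentioned without proof in [1, Section 5.3], is not considered.

## 2. THE KL-FUNCTIONAL IN EARLIER WORK

### 2.1. *Proofs by weak compactness*

The analysis in [1] builds on Eggermont's treatment [2] of the quadratic residual. It imports the weak compactness of entropy sublevel sets in $L^1$, which rests on the Dunford–Pettis criterion, and combines it with weak lower semicontinuity. For each of (c) and (d), one extracts a weakly convergent subsequence, identifies its limit and proves that the entropies converge. Norm convergence then comes from the Kadec–Klee property established by Borwein and Lewis [3]. Assertion (b) is approached through directional derivatives.

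The survey [4] keeps to this route and condenses the calculation for (e). It also observes that, for the quadratic residual, boundedness of $A$ is enough. General theories of variational regularization, such as [5] and the version in [6, Theorem 2.1], take compactness of sublevel sets as a hypothesis. To obtain (d) from them, one must still verify that hypothesis and pass from weak to norm convergence. Both steps disappear below, and the stability proof becomes a substitution in one inequality.

### 2.2. *The parallelogram identity*

Csiszár [7] proved the existence of information projections by using the parallelogram identity to show that minimizing sequences are Cauchy, as in the projection theorem for Hilbert spaces. Lemma 3.4 is his argument, applied to a decreasing sequence of sets. A similar use of nested convex sets occurs in [8, Lemma A1.1]. For sets defined by moment constraints, the conclusion of the lemma is the convergence of best entropy estimates studied in [3]. We claim no novelty for this principle, and only point out that it contains both (a) and (d).

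### 2.3. *The connection with duality*

In the language of convex analysis, Lemma 3.5 splits a duality gap into two Fenchel–Young terms. Aubin-Frankowski and De Castro [9] state this splitting for general convex functionals with a Hilbert data space, and derive error bounds from it under a source condition. Such bounds in the Bregman distance go back to [2, 10], and general residuals are treated by duality in [11]. For problem (3), both Fenchel–Young terms are again KL-functionals, so the splitting can be checked by hand and no duality theorem is needed.

The resulting stability estimate (11) is a counterpart of Eggermont's estimate for the quadratic residual (see [2] and [4, Section 3.3]). We are not aware of an earlier statement of it for problem (3).

## 3. NOTATION, HYPOTHESES AND AUXILIARY RESULTS

**3.1.** Let $\Omega$ and $\Sigma$ be measurable subsets of Euclidean spaces, with $\Omega$ bounded. Relations between functions are meant almost everywhere. We write $L^1_+$ for the non-negative integrable functions, and $\mathcal P$ for the measurable functions that lie between two positive constants.

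For $u,v\in L^1_+$, formula (2) means $d(u,v)=\int\varphi(u,v)\in[0,\infty]$, where

$$\varphi(s,t)=s\ln(s/t)-s+t$$

with $\varphi(0,t)=t$, and $\varphi(s,0)=\infty$ for $s>0$. For $x\in L^1_+(\Omega)$ and data $z\in L^1_+(\Sigma)$, put

$$R(x)=d(x,x^*),\qquad F_z(x)=d(z,Ax)+\alpha R(x) \tag{4}$$

**3.2.** The standing hypotheses are as follows.

(A1) $A:L^1(\Omega)\to L^1(\Sigma)$ is linear and bounded, with adjoint $A^*:L^\infty(\Sigma)\to L^\infty(\Omega)$.

(A2) $Ax\geqslant0$ whenever $x\geqslant0$.

(A3) $R$ attains a finite minimum on $\{x\in L^1_+(\Omega):Ax=y\}$, at a point $\bar x$.

(A4) $x^*\in\mathcal P$.

(A5) $y^\delta\in\mathcal P$ for each $\delta>0$, with bounds that may depend on $\delta$.

(A6) $Ax^*\in\mathcal P$.

*Remarks*

These conditions follow from those of [1]. In particular, strict positivity of $A$, as assumed there, gives (A2) on letting $\varepsilon\downarrow0$ in $A(x+\varepsilon)>0$. By (A6), the set $\Sigma$ has finite measure, so $y^\delta$ is integrable.

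**3.3.** We need four standard properties of $d$, each of which comes from a property of $\varphi$.

*Lemma*

Let $u,v\in L^1_+$.

(i) The functional $d$ is convex, and lower semicontinuous for the $L^1$ norm.

(ii) One has

$$\|u-v\|_1\leqslant d(u,v)+2\sqrt{d(u,v)\,\min\{\|u\|_1,\|v\|_1\}} \tag{5}$$

(iii) On $\Omega$, with $p=(u+v)/2$, one has the parallelogram identity

$$R(u)+R(v)=2R(p)+d(u,p)+d(v,p) \tag{6}$$

In particular, $R$ is strictly convex where it is finite.

(iv) If $q\in L^\infty$, $q>0$ and $u\ln q\in L^1$, then

$$d(u,qv)=d(u,v)-\int u\ln q+\int(q-1)v \tag{7}$$

*Proof*

The function $\varphi(s,t)=\sup_{r\in\mathbb R}[rs-(e^r-1)t]$ is non-negative, convex and lower semicontinuous, so (i) follows from Fatou's lemma.

The inequality $\ln r\geqslant1-1/r$ at $r=\sqrt{s/t}$ gives $\varphi(s,t)\geqslant(\sqrt s-\sqrt t)^2$, which also holds when $st=0$. Hence

$$|s-t|=(\sqrt s-\sqrt t)^2+2|\sqrt s-\sqrt t|\sqrt{\min\{s,t\}}\leqslant\varphi(s,t)+2\sqrt{\varphi(s,t)\min\{s,t\}}$$

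and the Cauchy–Schwarz inequality gives (ii).

On expanding the logarithms, one sees that (6) and (7) hold pointwise for the integrands. □

**3.4.** The following lemma supplies both existence and convergence.

*Lemma*

Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $L^1_+(\Omega)$ such that $m=\lim_n\inf_{C_n}R$ is finite. Then $R$ has a unique minimizer $v$ on $C=\bigcap_nC_n$, and $R(v)=m$. Every sequence $u_n\in C_n$ with $\limsup_nR(u_n)\leqslant m$ converges to $v$ in $L^1$.

*Proof*

Such sequences exist by the definition of $m$. Take any one of them. It is bounded in $L^1$, by (5) applied to $u_n$ and $x^*$. For $n$ large and $k\geqslant n$, the midpoint $p=(u_n+u_k)/2$ belongs to $C_n$, so (6) gives

$$d(u_n,p)\leqslant2\sup_{j\geqslant n}R(u_j)-2\inf_{C_n}R\longrightarrow0\qquad(n\to\infty)$$

Since $\|u_n-u_k\|_1=2\|u_n-p\|_1$, inequality (5) shows that the sequence is Cauchy. Its limit $v$ lies in $C$, and $R(v)\leqslant m$ by lower semicontinuity. As $R\geqslant m$ on $C$, the point $v$ minimizes $R$ there. By strict convexity, it is the only minimizer. □

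**3.5.** The next lemma trades a multiplier in the residual for a change of prior.

*Lemma*

Let $z\in L^1_+(\Sigma)$, and let $q\in L^\infty(\Sigma)$ satisfy $q>0$ and $z\ln q\in L^1(\Sigma)$. Define

$$x_q^*=x^*\exp\big(A^*(q-1)/\alpha\big)$$

Then there is a real constant $K$ such that

$$F_z(x)=d(z,qAx)+\alpha\,d(x,x_q^*)+K\qquad\text{for all }x\in L^1_+(\Omega) \tag{8}$$

In particular, any minimizer $x$ of $F_z$ satisfies

$$\alpha\,d(x,x_q^*)\leqslant d(z,qAx_q^*) \tag{9}$$

*Proof*

Two applications of (7) give

$$
\begin{aligned}
d(z,qAx)&=d(z,Ax)+\int_\Sigma(q-1)Ax-\int_\Sigma z\ln q\\
\alpha\,d(x,x_q^*)&=\alpha R(x)-\int_\Omega x\,A^*(q-1)+\alpha\int_\Omega(x_q^*-x^*)
\end{aligned}
$$

When these are added, the middle terms on the right cancel. The last terms are finite and independent of $x$, which proves (8). Inserting (8) in $F_z(x)\leqslant F_z(x_q^*)$ gives (9). □

## 4. EXISTENCE, UNIQUENESS AND REGULARITY OF THE REGULARIZED SOLUTIONS

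**4.1.** Existence is proved for general data, since these occur in the stability statement.

*Proposition*

Let $\alpha>0$ and $z\in L^1_+(\Sigma)$. If $F_z$ is finite somewhere, then it has exactly one minimizer. This is the case whenever $d(z,y^\delta)<\infty$. In particular, problem (3) has a unique solution $x_\alpha^\delta$.

*Proof*

The sets $C_n=\{x\in L^1_+(\Omega):F_z(x)\leqslant\inf F_z+1/n\}$ are non-empty, closed, convex and decreasing, and $\alpha R\leqslant\inf F_z+1$ on them. By Lemma 3.4 they have a common point, which minimizes $F_z$. Strict convexity of $R$ gives uniqueness.

If $d(z,y^\delta)<\infty$, then $F_z(x^*)=d(z,Ax^*)$ is finite, by (7) with $q=Ax^*/y^\delta\in\mathcal P$. □

**4.2.** The two-sided bounds are read off from the optimality equation.

*Proposition*

For all $\alpha,\delta>0$,

$$x_\alpha^\delta=x_q^*\qquad\text{with}\qquad q=y^\delta/Ax_\alpha^\delta\in\mathcal P \tag{10}$$

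and the functions $x_\alpha^\delta/x^*$, $x_\alpha^\delta$ and $Ax_\alpha^\delta$ belong to $\mathcal P$.

*Proof*

Write $x=x_\alpha^\delta$ and $z=y^\delta$. Put $c=e^{-\|A\|/\alpha}$ and $u=\max\{cx^*-x,0\}$. The function $\varphi(s,t)-t$ is non-increasing in $t$, and $\partial_s\varphi(s,t)\leqslant\ln c$ for $0<s\leqslant ct$. Therefore

$$d(z,A(x+u))\leqslant d(z,Ax)+\|A\|\,\|u\|_1,\qquad \alpha R(x+u)\leqslant\alpha R(x)-\|A\|\,\|u\|_1$$

Thus $x+u$ also minimizes $F_z$. By uniqueness $u=0$, that is, $x\geqslant cx^*$.

It follows that $Ax\geqslant cAx^*$, so $q=z/Ax$ is positive and bounded. Moreover, $z\ln q=\varphi(z,Ax)+z-Ax$ is integrable, so Lemma 3.5 applies. Since $x_q^*$ is at most a constant multiple of $x^*$, and hence of $x$, the function $h=Ax_q^*/Ax-1\geqslant-1$ is bounded.

For $0<\rho\leqslant\frac12$, let $v=(1-\rho)x+\rho x_q^*$. Then $qAx=z$ and $qAv=z(1+\rho h)$. Insert (8) in $F_z(x)\leqslant F_z(v)$, and use convexity together with $r-\ln(1+r)\leqslant r^2$ for $r\geqslant-\frac12$. This gives

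$$
\begin{aligned}
\alpha\,d(x,x_q^*)&\leqslant\int_\Sigma z\,[\rho h-\ln(1+\rho h)]+\alpha\,d(v,x_q^*)\\
&\leqslant\rho^2\int_\Sigma zh^2+(1-\rho)\,\alpha\,d(x,x_q^*)
\end{aligned}
$$

The left-hand side is finite by (8), so $\alpha\,d(x,x_q^*)\leqslant\rho\int_\Sigma zh^2$. Letting $\rho\to0$ yields $x=x_q^*$, and hence $x/x^*\in\mathcal P$. By (A2) and (A4)–(A6), the functions $x$, $Ax$ and $q$ also lie in $\mathcal P$. □

*Remark*

In [1, Section 4.2], the upper bound is reduced to the argument for the lower bound, applied on the set where $x_\alpha^\delta/x^*\leqslant\varepsilon$. That argument yields a contradiction only for small $\varepsilon$, whereas an upper bound concerns large $\varepsilon$, so the reduction appears incomplete. The proof above confirms the statement.

## 5. STABILITY AND CONVERGENCE

**5.1.** Stability with respect to the data holds in a quantitative form.

*Proposition*

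Let $\alpha,\delta>0$, and let $z\in L^1_+(\Sigma)$ satisfy $d(z,y^\delta)<\infty$. Then the minimizer $x$ of $F_z$ satisfies

$$d(x,x_\alpha^\delta)\leqslant\frac1\alpha\,d(z,y^\delta) \tag{11}$$

Consequently, if $d(y_n,y^\delta)\to0$, the minimizers of $F_{y_n}$ converge to $x_\alpha^\delta$ in $L^1$.

*Proof*

Take $q$ from (10). Then $x_q^*=x_\alpha^\delta$ and $qAx_q^*=y^\delta$, so (9) is exactly (11). Norm convergence follows from (5). □

**5.2.** From now on, the noise is assumed to satisfy

$$d(y^\delta,y)\leqslant\delta^2 \tag{12}$$

*Proposition*

Under (12), one has $\|x_\alpha^\delta-\bar x\|_1\to0$ as $\alpha\to0$ and $\delta^2/\alpha\to0$.

*Proof*

Take sequences with $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$, and let $z_n$ and $x_n$ be the corresponding data and solutions. Comparison with $\bar x$ gives

$$d(z_n,Ax_n)+\alpha_nR(x_n)\leqslant\delta_n^2+\alpha_nR(\bar x) \tag{13}$$

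Hence $\limsup_nR(x_n)\leqslant R(\bar x)$ and $d(z_n,Ax_n)\to0$. By (5), applied first to $z_n,y$ and then to $z_n,Ax_n$, we obtain $z_n\to y$ and $Ax_n\to y$ in $L^1$. The closed convex sets

$$C_n=\Big\{x\in L^1_+(\Omega):\|Ax-y\|_1\leqslant\sup_{k\geqslant n}\|Ax_k-y\|_1\Big\}$$

therefore decrease to the set of non-negative solutions of (1). Each $C_n$ contains $\bar x$, so Lemma 3.4 applies, and (A3) identifies $v=\bar x$ and $m=R(\bar x)$. Since $x_n\in C_n$, the lemma gives $x_n\to\bar x$. □

## 6. RATE OF CONVERGENCE

The source condition says that $\bar x$ is itself one of the modified priors $x_q^*$. The error estimate is thus another instance of (9).

*Proposition*

Assume (12), and suppose that

$$\ln(\bar x/x^*)=A^*w\qquad\text{for some }w\in L^\infty(\Sigma) \tag{14}$$

If $\alpha\|w\|_\infty\leqslant\frac12$, then

$$d(x_\alpha^\delta,\bar x)\leqslant\frac{2\delta^2}{\alpha}+2\alpha\int_\Sigma w^2y \tag{15}$$

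In particular, the choice $\alpha\sim\delta$ gives $\|x_\alpha^\delta-\bar x\|_1=O(\sqrt\delta)$ as $\delta\to0$.

*Proof*

Take $q=1+\alpha w$, so that $\frac12\leqslant q\leqslant\frac32$ and $x_q^*=\bar x$. Apply (9), add the non-negative term $d(y^\delta,y/q)$, and expand both terms by (7). The logarithms cancel, leaving

$$
\begin{aligned}
\alpha\,d(x_\alpha^\delta,\bar x)&\leqslant d(y^\delta,qy)+d(y^\delta,y/q)\\
&=2\,d(y^\delta,y)+\int_\Sigma\frac{(q-1)^2}{q}\,y\ \leqslant\ 2\delta^2+2\alpha^2\int_\Sigma w^2y
\end{aligned}
$$

This proves (15). For $\alpha\sim\delta$ its right-hand side is $O(\delta)$, and (5) gives the rate in $L^1$. □

*Remark*

This proposition and Proposition 5.2 do not depend on Section 4.2. Under (12), the value $F_{y^\delta}(\bar x)$ is finite, which is all that the existence proof requires. Both propositions therefore remain valid without (A4)–(A6), for any positive $x^*\in L^1(\Omega)$ and any data $y^\delta\in L^1_+(\Sigma)$ satisfying (12).
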